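# Spectral Stein Gradient Estimation on Unknown Submanifolds: A Curvature Defect and a Minimax Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit distributions often live on low-dimensional sets, where the Stein identity behind kernel score estimators is false. We determine what the spectral Stein gradient estimator (SSGE) with a Gaussian kernel computes for a smooth positive density $p$ on an unknown closed $n$-dimensional submanifold of $\mathbb R^d$. The field that gives entropy gradients there is $\nabla\log p+H$, where $H$ is the mean curvature vector. With a suitably shrinking bandwidth and a small spectral cutoff, SSGE converges to $\nabla\log p+H/2$ instead. In this bandwidth regime no number of eigenfunctions removes the error at the sample points, and kernel score matching also fails unless $p$ is locally constant. We then give a correction that keeps the same eigendecomposition. For fields of known integer smoothness $\beta$, it attains the minimax rate $M^{-2\beta/(2\beta+2+n)}$ from $M$ samples. It needs no knowledge of the manifold or of $n$, and its constants do not depend on $d$. With a different bandwidth it estimates smooth entropy gradients at rate $M^{-1/2}$ when $\beta\ge n+1$.

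## 1. Introduction

Training an implicit model often requires the gradient of its entropy, and hence its score, when only samples are available. Shi, Sun and Zhu (2018) proposed SSGE for this purpose. It expands the score in Nyström eigenfunctions of a kernel and obtains the coefficients from Stein's identity. They also argued, through a connection with kernel PCA, that SSGE should adapt to the geometry of the distribution.

Their error bound assumes a density on the ambient space, as do the bounds of Sriperumbudur et al. (2017) and Zhou, Shi and Zhu (2020). A generator with fewer latent than output dimensions has no such density. So the existing theory excludes the case in which geometry matters most. The estimators still return an answer there, and we ask what that answer is.

We work with smooth positive densities on closed submanifolds, and with the Gaussian kernel of bandwidth $\sigma$. There are three findings.

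1. **SSGE recovers half of the curvature term.** If $\sigma\to0$, $M\sigma^{n+2}\to\infty$ and the cutoff is a small constant, SSGE converges to $\nabla\log p+H/2$. The rate depends only on the intrinsic dimension, and no eigengap is needed (Theorem 1). The resulting entropy gradient generally has a bias of order one.

2. **The usual remedies fail.** At the sample points and in the same bandwidth regime, no choice of the number of eigenfunctions is consistent (Theorem 2). Kernel score matching is inconsistent for every regularization sequence unless $p$ is locally constant (Theorem 3). With a fixed bandwidth and a growing number of eigenfunctions, SSGE is generically inconsistent and can diverge (Proposition 2).

3. **A change to Stein's identity gives an optimal estimator.** Inserting an extrapolated local covariance into the coefficients gives the minimax rate for every integer smoothness (Theorem 4). It also gives root-$M$ entropy gradients when $\beta\ge n+1$ (Theorem 5).

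## 2. Background

### 2.1. Stein's Identity on a Submanifold

Let $\mathcal X\subset\mathbb R^d$ be a compact embedded submanifold without boundary, of dimension $1\le n<d$, and let $dq=p\,d\mathrm{vol}$. Write $P(x)$ for the orthogonal projection onto the tangent space $T_x$, and $P^\perp=I-P$. Gradients of $p$ and $\log p$ are intrinsic. Gradients of functions on $\mathbb R^d$ are ambient.

**Assumption 1.** Let $\beta\ge1$ be an integer and $L\ge1$. For each $x\in\mathcal X$ there is a chart
$$\varphi_x(u)=x+u+N_x(u),\qquad u\in T_x,\ |u|<1/L,$$
with $N_x(u)\perp T_x$, $N_x(0)=0$ and $DN_x(0)=0$. Its image lies in $\mathcal X$ and covers $\mathcal X\cap B(x,1/L)$. The $C^{\beta+2}$ norm of $N_x$ and the $C^{\beta+1}$ norm of $p\circ\varphi_x$ are at most $L$, and $p\ge1/L$.

Call this class $\mathcal Q(n,\beta,L)$. Unless stated otherwise, the constants $c,C,\sigma_0,\lambda_0$ depend only on $(n,\beta,L)$.

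The second fundamental form is $\mathrm{II}_x=D^2N_x(0)$, and the mean curvature vector is $H=\operatorname{tr}\mathrm{II}$. On the unit sphere, $H(x)=-nx$. Define
$$g=\nabla\log p+H,\qquad g_{1/2}=\nabla\log p+\tfrac12H .$$
The following classical first-variation formulas explain why $g$ is the right target.

**Proposition 1.** *For every $f\in C^1(\mathbb R^d)$,*
$$\mathbb E_q[P\nabla f+fg]=0.\tag{1}$$
*If $\mathcal X$ moves through a smooth family of embeddings with velocity $v$, carrying $q$ with it, then $\mathrm{Ent}(q)=-\mathbb E_q\log p$ has derivative $-\mathbb E_q[g\cdot v]$. Moreover, $H\not\equiv0$.*

### 2.2. The Nyström Method and SSGE

Let $x^1,\dots,x^M$ be independent samples from $q$, with empirical mean $\hat{\mathbb E}$. Write $\langle f,h\rangle_M=\hat{\mathbb E}[f\cdot h]$, with norm $\|\cdot\|_M$, and write $\|\cdot\|_q$ for the $L^2(q)$ norm. Put
$$k(x,y)=(2\pi\sigma^2)^{-n/2}e^{-|x-y|^2/2\sigma^2},\qquad \hat Tf(x)=\hat{\mathbb E}_y[k(x,y)f(y)],$$
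and let $\mathcal H$ be the RKHS of $k$ on $\mathbb R^d$. The prefactor only fixes the scale of the eigenvalues.

On the sample, $\hat T$ almost surely has eigenvalues $\mu_1\ge\dots\ge\mu_M>0$, with orthonormal eigenvectors $\psi_j$. The Nyström formula $\psi_j=\hat T\psi_j/\mu_j$ extends them to $\mathbb R^d$. For a matrix field $A$ on the sample, define
$$\hat g_A(x)=-\sum_{j\le J}\hat{\mathbb E}[A\nabla\psi_j]\,\psi_j(x).\tag{2}$$
SSGE is $\hat g=\hat g_I$.

**Assumption 2.** We have $\sigma\le\sigma_0$ and $M\sigma^{n+2}\ge1$. The number $J$ counts the eigenvalues $\mu_j\ge\lambda$, where $0<\lambda\le\lambda_0$. Here $\sigma_0,\lambda_0\le1$ are sufficiently small constants.

## 3. Method

### 3.1. What SSGE Estimates

**Theorem 1 (Error Bound of SSGE).** *Under Assumptions 1 and 2, in both $\|\cdot\|_q$ and $\|\cdot\|_M$,*
$$\mathbb E\|\hat g-g_{1/2}\|^2\le C\lambda^{-3}\Big(\sigma^{2\min(\beta,2)}+\frac1{M\sigma^{n+2}}\Big).$$

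The missing $H/2$ comes from the normal derivatives of the Nyström extensions. These enter (2) with $A=I$ but are absent from (1). The Stein estimator of Li and Turner (2018) has the same limit at the sample points when its ridge parameter tends to zero slowly (Appendix B).

Let $Q$ be the operator on $T_x$ defined by $u\cdot Qu'=\sum_i\mathrm{II}(e_i,u)\cdot\mathrm{II}(e_i,u')$, where $(e_i)$ is an orthonormal basis of $T_x$.

**Theorem 2.** *Fix $q$ satisfying Assumption 1. The constants here may depend on $q$.*

*(a) If $\sigma\to0$ and $M\sigma^{n+2}\to\infty$, then for some $c>0$,*
$$\Pr\Big(\min_{J\le M}\|\hat g-g\|_M\ge c\Big)\to1.$$

*(b) Let $\beta\ge3$. There is a tangent field $b$, depending only on $\mathcal X$, with the following property. If $Q\nabla p+pb\not\equiv0$, there are $\sigma_1,\lambda_1,C_1,c>0$ such that, under Assumption 2 with $\sigma\le\sigma_1$ and $C_1\sigma\le\lambda\le\lambda_1$,*
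$$\mathbb E\|P\hat g-\nabla\log p\|_M^2\ge c\Big(\sigma^4+\frac1{M\sigma^{n+2}}\Big)\ge cM^{-4/(n+6)}.$$

So in this range of cutoffs, even the tangential part of SSGE gains nothing from smoothness beyond $\beta=2$. Since $Q\not\equiv0$, the condition in (b) holds for an open dense set of densities on each $\mathcal X$. On the unit sphere $Q=I$, and $b=0$ by symmetry, so it holds for every nonconstant density.

The median heuristic keeps the bandwidth of order one, which motivates the next result.

**Proposition 2.** *Let $q$ satisfy Assumption 1, let $\sigma$ be fixed, and let $J\to\infty$ with $M$. The following hold almost surely.*

*(a) For an open dense set of densities on $\mathcal X$, $\liminf\|\hat g-g\|_M>0$.*

*(b) If no nonzero real-analytic function on $\mathbb R^d$ vanishes on $\mathcal X$, then $\|\hat g\|_M\to\infty$.*

*(c) On the unit circle in $\mathbb R^2$, for the tangent field $v=Pe_1$,*
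$$\langle\hat g,v\rangle_M\to\gamma(\sigma)\,\mathbb E_q[\nabla\log p\cdot v],$$
*where $\gamma(\sigma)>1$ for all $\sigma$, and $\gamma(\sigma)\to2$ as $\sigma\to\infty$.*

Curl-free estimation does not resolve the problem. The kernel score matching estimator of Sriperumbudur et al. (2017), with flat base measure, is $\nabla\hat f$, where
$$\hat f=\arg\min_{f\in\mathcal H}\ \hat{\mathbb E}\big[\tfrac12|\nabla f|^2+\Delta f\big]+\tfrac\lambda2\|f\|_{\mathcal H}^2.$$

**Theorem 3.** *Fix $q$ satisfying Assumption 1 with $\nabla p\not\equiv0$. Let $\sigma\to0$ and $M\sigma^{n+2}\to\infty$, and let $\lambda>0$ be any deterministic sequence. There is no normal field $\nu\in L^2(q)$ such that $\|\nabla\hat f-\nabla\log p-\nu\|_M\to0$ in probability. If $\lambda\sigma^2\to0$, then $\|\nabla\hat f\|_M\to\infty$ in probability.*

### 3.2. The Tangential Estimator

Identity (1) suggests taking $A=P$ in (2). Since $P$ is unknown, we form the local covariance at each sample point:
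$$\hat C_s(x)=\frac{\sum_m e^{-|x^m-x|^2/2s^2}(x^m-x)(x^m-x)^\top}{s^2\sum_m e^{-|x^m-x|^2/2s^2}}.$$
Let $r=\lfloor\beta/2\rfloor+1$. Choose weights $\alpha_1,\dots,\alpha_r$ with $\sum_l\alpha_l=1$ and $\sum_l\alpha_ll^{-2j}=0$ for $1\le j<r$. The *tangential estimator* is
$$\tilde g=\hat g_{\hat P},\qquad \hat P=\sum_{l=1}^r\alpha_l\hat C_{\sigma/l}.$$

It can be tuned without knowing $n$. Take an independent pilot sample $y^0,\dots,y^M$, and let $\hat\sigma$ be the smaller of $1$ and the solution $s$ of
$$s^{2\beta+2}\sum_{m=1}^Me^{-|y^m-y^0|^2/2s^2}=1.\tag{3}$$
Use bandwidth $\hat\sigma$, and retain the eigenvalues of the raw Gram matrix $(e^{-|x^i-x^m|^2/2\hat\sigma^2})$ that are at least $\theta\hat\sigma^{-2\beta-2}$.

**Theorem 4 (Error Bound of the Tangential Estimator).**

*(a) Under Assumptions 1 and 2, in both norms,*
$$\mathbb E\|\tilde g-g\|^2\le C\lambda^{-3}\Big(\sigma^{2\beta}+\frac1{M\sigma^{n+2}}\Big).$$

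*(b) With rule (3) and any fixed $0<\theta\le\theta_0(n,\beta,L)$,*
$$\sup_{q\in\mathcal Q(n,\beta,L)}\mathbb E\|\tilde g-g\|_q^2\le C_\theta M^{-2\beta/(2\beta+2+n)}.$$

*(c) If $L\ge L_0(n,\beta)$, every estimator has worst-case $L^2(q)$ risk at least $cM^{-2\beta/(2\beta+2+n)}$ over this class, even if it is given $\mathcal X$.*

### 3.3. Gradient Estimation for Entropy

A reparameterized sampler returns independent pairs $(x^m,V^m)$, where $V$ is the derivative of the sample with respect to a parameter. Following Proposition 1, the target is $\Gamma=-\mathbb E[g(x)\cdot V]$.

**Theorem 5.** *Let Assumptions 1 and 2 hold with $\lambda$ fixed. Suppose that $\mathbb E[|V|^2\mid x]\le L$ and that $v(x)=\mathbb E[V\mid x]$ has $C^\beta$ norm at most $L$ in every chart. Then*
$$\mathbb E\big|{-\langle\tilde g,V\rangle_M}-\Gamma\big|\le C_\lambda\Big(M^{-1/2}+\sigma^{\beta+1}+\frac1{M\sigma^{n+2}}\Big).$$
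*For $\beta\ge n+1$ and $\sigma=M^{-1/(\beta+n+3)}$, this is $O(M^{-1/2})$. In contrast, if $\sigma\to0$ and $M\sigma^{n+2}\to\infty$, then for a fixed law of $(x,V)$,*
$$-\langle\hat g,V\rangle_M\to\Gamma+\tfrac12\mathbb E[H\cdot V]\quad\text{in probability}.$$

## 4. Related Work

**Score estimation.** Zhou, Shi and Zhu (2020) unify the kernel estimators considered here and obtain rates under source conditions. Wibisono, Wu and Yang (2024) and Baliga (2026) study minimax estimation of ambient scores in fixed and growing dimension. In these works the score belongs to a density on $\mathbb R^d$. Kernel Stein methods on manifolds, such as those of Qu and Vemuri (2025), use a known geometry.

**Curvature in smoothed scores.** It is known that Gaussian smoothing produces mean curvature terms. Applied to the coordinate functions, the diffusion-map operators of Coifman and Lafon (2006) converge to multiples of $g_{1/2}$ or $g$, depending on their normalization. Li and Yao (2026) and Rawal (2026) give curvature expansions of noisy scores and denoising targets. Li, Shen, Hsieh and He (2025) separate the scales at which geometry and density appear. Those are results about smoothing. SSGE inverts the kernel operator, and Theorems 1 and 2 show that the curvature bias survives the inversion.

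**Inference on unknown manifolds.** Aamari and Levrard (2019) give minimax rates for tangent spaces and curvature. Berenfeld and Hoffmann (2021) and Divol (2022) estimate densities and measures. The exponent in Theorem 4 is the classical one for derivative estimation in dimension $n$ (Stone, 1982).

Several of our ingredients are standard. Formula (1) is the first variation of a varifold (Allard, 1972), which Buet, Leonardi and Masnou (2017) regularize for point clouds. Local covariances are a usual tool for tangent estimation (Singer and Wu, 2012), and the weights $\alpha_l$ are Richardson extrapolation. To our knowledge, the limits and inconsistency results for kernel Stein estimators are new, as are the guarantees for the corrected estimator.

## 5. Discussion

The defect changes what a model learns. Let $q_R$ be uniform on a centered $n$-sphere of radius $R$, and minimize $\mathbb E|x|^2/2-\mathrm{Ent}(q_R)$. The true derivative is $R-n/R$, which vanishes at $R^2=n$. The limiting SSGE derivative is $R-n/(2R)$, which vanishes at $R^2=n/2$. Thus half of the variance is lost even with unlimited data.

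Our results concern noiseless samples from a closed embedded manifold, with a density bounded below. Boundaries, self-intersections and adaptation to unknown $\beta$ are not treated. The negative results are proved at the sample points, which is where the entropy gradient uses the estimator.

## 6. Conclusion

On a closed submanifold, suitably tuned SSGE converges at a rate set by the intrinsic dimension, but its limit misses half of the mean curvature. An estimated tangential Stein identity restores the correct target and attains the minimax rate.

## A. Proof of Proposition 1

The divergence theorem on a closed submanifold gives $\int P\nabla h\,d\mathrm{vol}=-\int hH\,d\mathrm{vol}$. Taking $h=pf$ proves (1).

Under a motion with velocity $v$, the logarithm of the volume element changes at rate $\operatorname{tr}(P\nabla v)$. The entropy therefore changes at rate $\mathbb E_q\operatorname{tr}(P\nabla v)$. By (1), applied to each coordinate of $v$, this equals $-\mathbb E_q[g\cdot v]$.

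Finally, applying the divergence theorem to the coordinate functions gives $n\,\mathrm{vol}(\mathcal X)=-\int H\cdot x\,d\mathrm{vol}$, so $H\not\equiv0$. □

## B. Error Bounds

Throughout, $\sigma\le\sigma_0$ and $M\sigma^{n+2}\ge1$. Define
$$\eta=(M\sigma^n)^{-1/2},\qquad \varepsilon=\eta/\sigma\le1,\qquad K(x,y)=\sigma^{-n}e^{-|x-y|^2/4\sigma^2},$$
$$Sf(x)=\int k(x,y)f(y)\,d\mathrm{vol}(y),\qquad Tf=S(pf).$$
Let $|f|_s$ be the largest $C^s$ norm of $f\circ\varphi_x$ over all charts. Matrices carry the Frobenius norm. For a random function, put $[\![f]\!]=(\mathbb E\|f\|_M^2)^{1/2}$, and write $f=O(a)$ when $[\![f]\!]\le Ca$.

Assumption 1 gives $\mathrm{vol}(\mathcal X)\le L$, $|g|_\beta+|H|_\beta\le C$, and, for $x,y\in\mathcal X$,
$$|P(x)-P(y)|\le C|x-y|,\qquad |P^\perp(y)(y-x)|\le C|y-x|^2,\qquad \int K(x,\cdot)\,dq\le C.\tag{4}$$
We also use $(1+|x-y|/\sigma)^3k\le CK$.

Let $\Pi$ be the projection onto $\psi_1,\dots,\psi_J$ on the sample, and let $\Pi^\perp=I-\Pi$. Differentiating the Nyström formula in (2) gives, on the sample,
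$$\hat g_A=\hat T^{-1}\Pi m_A,\qquad m_A(x)=\sigma^{-2}\hat{\mathbb E}_y[k(x,y)A(y)(y-x)].\tag{5}$$

**Lemma 1 (Laplace expansion).** *Fix $x\in\mathcal X$, $\varphi=\varphi_x$ and $1\le s\le\beta+1$. Suppose that $|F(y)|\le C(1+|y-x|^2/\sigma^2)$ and $F(\varphi(w))=\Phi(w,w/\sigma)$. Here $\Phi(w,z)$ does not depend on $\sigma$, and its $w$-derivatives through order $s$ are bounded by $C(1+|z|^2)$. Then, uniformly in $x$,*
$$\int k(x,y)F(y)\,dq(y)=\sum_{j<s}\sigma^ja_j(x)+O(\sigma^s).$$
*The $a_j$ are bounded, and $a_0=p(x)\,\mathbb E\Phi(0,z)$ for a standard Gaussian $z\in T_x$. If $\Phi$ is even in $z$, the odd coefficients vanish.*

*Proof.* Points outside the chart contribute an exponentially small amount. Let $G(w)=\int_0^1D\varphi(tw)\,dt$, so that $\varphi(w)-x=G(w)w$ and $|G(w)z|\ge|z|$. The integral over the chart is $\int_{|z|<1/(L\sigma)}\Psi(\sigma z,z)\,dz$, where
$$\Psi(w,z)=(2\pi)^{-n/2}e^{-|G(w)z|^2/2}\,\mathrm{Jac}\,\varphi(w)\;p(\varphi(w))\,\Phi(w,z).$$
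The $w$-derivatives of $\Psi$ through order $s$ are bounded by $Ce^{-|z|^2/4}$. Taylor expansion in $w$ gives the claim with
$$a_j=\frac1{j!}\int_{T_x}\partial_w^j\Psi(0,z)[z,\dots,z]\,dz.$$
For even $\Phi$ and odd $j$, the integrand is odd. □

**Lemma 2.** *There is a linear operator $B$ with $|Bf|_\beta\le C_B|f|_\beta$ and $|TBf-f|_0\le C\sigma^\beta|f|_\beta$.*

*Proof.* We first show that
$$|Sf|_s\le C|f|_s,\qquad |Sf-f|_{s-1}\le C\sigma|f|_s\qquad(1\le s\le\beta).$$
Inverse charts are affine projections, so transition maps have bounded derivatives. It therefore suffices to bound derivatives at the center of each chart.

Let $\chi$ be a smooth cutoff equal to one for $|w|\le1/(4L)$ and zero for $|w|\ge1/(2L)$. For $u$ near zero, $Sf(\varphi(u))$ equals $\int\Psi(u,\sigma z,z)\,dz$, up to a term whose $u$-derivatives are exponentially small multiples of $|f|_0$. Here
$$\Psi(u,w,z)=(2\pi)^{-n/2}\chi(w)e^{-|G(u,w)z|^2/2}\,\mathrm{Jac}\,\varphi(u+w)\,f(\varphi(u+w)),$$
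and $G(u,w)=\int_0^1D\varphi(u+tw)\,dt$. The $(u,w)$-derivatives of $\Psi$ through order $s$ are at most $C|f|_se^{-|z|^2/4}$, and $\int\Psi(u,0,z)\,dz=f(\varphi(u))$. Differentiation under the integral and the mean value theorem give both bounds.

Now take $B=p^{-1}\sum_{j<\beta}(I-S)^j$. Then $TB=I-(I-S)^\beta$, and the lemma follows. □

**Lemma 3.** *Let $F(x,y)$ be deterministic, with $|F|\le aK$.*

*(i) The function $\delta(x)=\hat{\mathbb E}_yF(x,y)-\int F(x,y)\,dq(y)$ satisfies $\mathbb E\|\delta\|^2\le Ca^2\eta^2$ in both norms.*

*(ii) Outside an event of probability $CM\exp(-cM^{2/(n+2)})$, every sample point satisfies $\hat{\mathbb E}_yK(x^i,y)\le C$, and $\hat T1(x^i)\ge c$ at each bandwidth $\sigma/l$ with $l\le r$. Outside this event, a sample operator with kernel bounded by $aK$ has norm at most $Ca$.*

*(iii) If $F$ is scalar, $\int F(x,y)\,dq(y)=0$ for all $x$, and $|\int F(x,y)\,dq(x)|\le C$ for all $y$, then*
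$$\mathbb E|\hat{\mathbb E}_x\hat{\mathbb E}_yF|\le C(M^{-1/2}+a\eta^2).$$

*Proof.* For (i), use $\int K^2dq\le C\sigma^{-n}$. At a sample point, condition on that point. The diagonal term contributes at most $Ca\eta^2$.

For (ii), condition in the same way. Apply Bernstein's inequality and a union bound, using $M\sigma^n\ge M^{2/(n+2)}$. The operator bound is Schur's test.

For (iii), use Hoeffding's decomposition. The linear part has standard deviation at most $CM^{-1/2}$. The degenerate part has standard deviation at most $Ca\sigma^{-n/2}/M\le Ca\eta^2$. The diagonal is at most $a\eta^2$. □

Whenever we use (ii) inside an expectation, the quantity involved is bounded by a fixed power of $M$. The exceptional event then contributes $O(1/M)$, which is absorbed in the stated errors.

The next lemma separates sampling noise from curvature. Define
$$Z(x)=m_P(x)-\hat Tg(x)=\hat{\mathbb E}_y\Big[k(x,y)\Big(\frac{P(y)(y-x)}{\sigma^2}-g(y)\Big)\Big].$$

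**Lemma 4.** *We have $Z=O(\varepsilon)$, $P^\perp Z=O(\eta)$ and*
$$m_I-\hat Tg_{1/2}=Z+\rho+O(\eta),$$
*where $\rho$ is deterministic and $|\rho|_0\le C\sigma^{\min(\beta,2)}$. If $\beta\ge3$, then $\rho=\sigma^2a_2+O(\sigma^3)$ with*
$$Pa_2=Q\nabla p+pb,$$
*where $b$ depends only on $\mathcal X$.*

*Proof.* By (1), the summands of $Z(x)$ have mean zero for every $x\in\mathbb R^d$. For $x\in\mathcal X$ they are bounded by $CK/\sigma$. By (4), their components normal at $x$ are bounded by $CK$. Lemma 3(i) gives the first two claims. It also gives the decomposition, with
$$\rho(x)=\int k(x,y)\Big(\frac{P^\perp(y)(y-x)}{\sigma^2}+\frac{H(y)}2\Big)dq(y).$$

Taylor's formula reads $\varphi(w)-x=D\varphi(w)w-\int_0^1tD^2\varphi(tw)[w,w]\,dt$. So Lemma 1 applies with $s=\beta$ and
$$\Phi(w,z)=-P^\perp(\varphi(w))\int_0^1tD^2\varphi(tw)[z,z]\,dt+\tfrac12H(\varphi(w)).$$
This is even in $z$, and $\Phi(0,z)=\frac12(H-\mathrm{II}(z,z))$ has Gaussian mean zero. Hence $a_0=0$, and the linear term vanishes as well.

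For the last claim, note that $\Phi(w,z)$ is orthogonal to $D\varphi(w)u=u+\mathrm{II}(w,u)+O(|w|^2)$ for each $u\in T_x$. Therefore
$$u\cdot\Phi(w,z)=\tfrac12\mathrm{II}(w,u)\cdot\big(\mathrm{II}(z,z)-H\big)+O\big(|w|^2(1+|z|^2)\big).$$
This has no constant term in $w$. So the only term of $u\cdot a_2$ that involves derivatives of $p$ is
$$\tfrac12\mathbb E\big[(z\cdot\nabla p)\,\mathrm{II}(z,u)\cdot(\mathrm{II}(z,z)-H)\big]=u\cdot Q\nabla p,$$
by the Gaussian fourth-moment formula. The remaining terms are $p(x)$ times a quantity determined by $\mathcal X$. □

**Lemma 5.** *We have $\hat P-P=O(\sigma^{\beta+1}+\eta)$ and $m_{\hat P}-\hat Tg=O(\sigma^\beta+\varepsilon)$. More precisely,*
$$\hat P(x)-P(x)=\hat{\mathbb E}_y\Lambda(x,y)+R(x),\tag{6}$$
*where $\Lambda$ is deterministic, $|\Lambda|\le CK$, $\int\Lambda(x,y)\,dq(y)=0$, and $\mathbb E\hat{\mathbb E}|R|\le C(\sigma^{\beta+1}+\eta^2)$.*

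*Proof.* At bandwidth $s=\sigma/l$, write $\hat C_s=\hat U/\hat D$. Here $\hat D=\hat{\mathbb E}_yk$ and $\hat U=\hat{\mathbb E}_y[k\,(y-x)(y-x)^\top]/s^2$. Let $D$ and $U$ be their population versions.

Apply Lemma 1 with $\Phi=1$ and with $\Phi=(G(w)z)(G(w)z)^\top$. It gives even expansions of $D$ and $U$, with leading terms $p$ and $pP$ and remainder $O(s^{\beta+1})$. Since $p\ge1/L$,
$$U/D=P+\sum_{1\le j<r}s^{2j}P_j+O(s^{\beta+1}).$$
The weights $\alpha_l$ cancel the sum.

Next,
$$\hat C_s-U/D=\frac{\hat U-(U/D)\hat D}{\hat D}.$$
The numerator is a centered average with summands bounded by $CK$. Lemma 3(i) and (ii) show that the ratio is $O(\eta)$. Replacing the denominator by $D$ changes it by at most $C|\hat U-(U/D)\hat D|\,|\hat D-D|$, whose expected sample mean is at most $C\eta^2$. This proves (6) and the bound on $\hat P-P$.

Finally, $m_{\hat P}-\hat Tg=Z+m_{\hat P-P}$, and the map $A\mapsto m_A$ has kernel bounded by $CK/\sigma$. Apply Lemmas 3(ii) and 4. □

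**Theorem 6 (Truncation Error).** *Under Assumption 2 with $\lambda_0\le1/(2C_B)$,*
$$[\![\Pi^\perp f]\!]\le C(\sigma^\beta+\eta)|f|_\beta .$$

*Proof.* By Lemmas 2 and 3(i), in both norms,
$$\big(\mathbb E\|f-\hat TBf\|^2\big)^{1/2}\le C(\sigma^\beta+\eta)|f|_\beta.\tag{7}$$
Let $\tau=\sup_{|f|_\beta\le1}[\![\Pi^\perp f]\!]$, which is at most $1$. We have
$$\Pi^\perp f=\hat T\Pi^\perp Bf+\Pi^\perp(f-\hat TBf),\qquad \|\hat T\Pi^\perp\|\le\lambda.$$
Hence $\tau\le\lambda C_B\tau+C(\sigma^\beta+\eta)$, and the first term can be absorbed. □

**Theorem 7 (Estimation Error).** *Under Assumption 2, let $|h|_\beta\le C$ and let $A$ be any matrix field, possibly random. Put*
$$\Delta=[\![m_A-\hat Th]\!]+\sigma^\beta+\eta.$$
*Then $[\![\hat g_A-h]\!]\le C\Delta/\lambda$ and $\mathbb E\|\hat g_A-h\|_q^2\le C\Delta^2/\lambda^3$.*

*Proof.* By (5), on the sample,
$$\hat g_A-h=\hat T^{-1}\Pi(m_A-\hat Th)-\Pi^\perp h.\tag{8}$$
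Theorem 6 gives the first bound.

For the second, the Nyström formula gives $\hat g_A-\hat TBh=\hat Tu$ on all of $\mathbb R^d$, where
$$u=\hat T^{-1}\Pi(\hat g_A-\hat TBh)-\Pi^\perp Bh.$$
Schur's test bounds the norm of $T$ on $L^2(q)$, so $\|f\|_q\le C\|f\|_{\mathcal H}$. Thus
$$\|\hat Tu\|_q^2\le C\langle u,\hat Tu\rangle_M\le C\lambda^{-1}\|\hat g_A-\hat TBh\|_M^2+C\lambda\|\Pi^\perp Bh\|_M^2 .$$
Now use the first bound, (7) and Theorem 6. □

**Proof of Theorems 1 and 4(a).** Apply Theorem 7 with $(A,h)=(I,g_{1/2})$ and Lemma 4. Then apply it with $(A,h)=(\hat P,g)$ and Lemma 5. □

The estimator of Li and Turner is $(\hat T+\lambda)^{-1}m_I$ on the sample. Its difference from $h=g_{1/2}$ is
$$(\hat T+\lambda)^{-1}(m_I-\hat Th)-\lambda(\hat T+\lambda)^{-1}h.$$
By Lemma 4 and (7), this is $O(\lambda+(\sigma+\varepsilon)/\lambda)$, which proves the remark after Theorem 1.

**Proof of Theorem 4(b).** Let $\sigma_*=M^{-1/(2\beta+2+n)}$. The left side of (3) increases with $s$. Given $y^0$, the sum in it has mean comparable to $Ms^n$ for $s\le1$.

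Apply Chernoff's bound at $s=\sigma_*/C$ and $s=C\sigma_*$. For large $M$, this gives $\sigma_*/C\le\hat\sigma\le C\sigma_*$ outside an event of probability $C\exp(-cM\sigma_*^n)$. In that case the normalized cutoff
$$\lambda=\frac{\theta}{(2\pi)^{n/2}M\hat\sigma^{2\beta+2+n}}$$
is comparable to $\theta$, and part (a) applies conditionally on the pilot sample.

In all cases $M^{-1/(2\beta+2)}\le\hat\sigma\le1$, and the retained raw eigenvalues are at least $\theta$. Hence $\sup|\tilde g|\le C_\theta M^C$. This handles both the exceptional event and bounded $M$. □

## C. Proof of Theorem 5

The limit for SSGE follows from Theorem 1 and the law of large numbers.

For $\tilde g$, condition on the sample points to get $\mathbb E|\langle\tilde g,V-v\rangle_M|\le C_\lambda M^{-1/2}$. Also $\mathbb E|\langle g,v\rangle_M+\Gamma|\le CM^{-1/2}$. It remains to bound $\langle\tilde g-g,v\rangle_M$.

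Put $u=Bv$ and $Y=m_{\hat P}-\hat Tg$. By (8),
$$\langle\tilde g-g,v\rangle_M=\langle Y,u\rangle_M-\langle Y+\hat T\Pi^\perp g,\Pi^\perp u\rangle_M+\langle\tilde g-g,v-\hat Tu\rangle_M .$$
Each of the last two terms pairs two factors of size $O(\sigma^\beta+\varepsilon)$. Their expected absolute values are therefore at most $C_\lambda(\sigma^{\beta+1}+\varepsilon^2)$. The first term is
$$\langle Y,u\rangle_M=\langle Z,u\rangle_M-\langle\hat P-P,\nabla\hat Tu\rangle_M .$$

The ambient Jacobian $\nabla Tu$ is bounded on $\mathcal X$. Indeed, Lemma 1 applies to $\sigma\nabla Tu$ with $s=1$ and $\Phi=u(\varphi(w))(G(w)z)^\top$, for which $a_0=0$.

The kernel of the double average $\langle Z,u\rangle_M$ is centered in $y$. Its integral in $x$ is $-\operatorname{tr}(P\nabla Tu)-g\cdot Tu$, which is bounded. Lemma 3(iii) with $a=C/\sigma$ gives $\mathbb E|\langle Z,u\rangle_M|\le C(M^{-1/2}+\varepsilon^2)$.

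By Lemma 3(i), $\nabla\hat Tu=\nabla Tu+O(\varepsilon)$. Making this replacement costs at most $C\varepsilon(\sigma^{\beta+1}+\eta)$. Finally, (6) and Lemma 3(iii) give
$$\mathbb E|\langle\hat P-P,\nabla Tu\rangle_M|\le C(M^{-1/2}+\sigma^{\beta+1}+\eta^2).$$
Adding the bounds proves the theorem. □

## D. Lower Bounds

**Proof of Theorem 2(a).** By (5), $m_I-\hat T\hat g=\Pi^\perp m_I$, which is orthogonal to $\hat g$ for every $J$. Lemmas 2–4 give
$$m_I=\hat Tg-\tfrac12pH+R,$$
where $R$ does not depend on $J$ and $\|R\|_M\to0$ in probability. With $D=\hat g-g$, it follows that
$$\big\langle g+D,\ -\tfrac12pH+R-\hat TD\big\rangle_M=0.$$
We have $g\cdot H=|H|^2$, and $\|\hat T\|\le C$ with probability tending to one. Hence, simultaneously for all $J$,
$$\hat{\mathbb E}[p|H|^2]\le C(\|D\|_M+\|R\|_M)(1+\|D\|_M).$$
The left side converges to a positive constant. □

**Proof of Theorem 2(b).** Put $D=\hat g-g_{1/2}$ and $W=\hat TD$. By (8), Lemma 4 and Theorem 6,
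$$W=\Pi(Z+\sigma^2a_2)+O(\sigma^3+\eta).\tag{9}$$
We bound $[\![PW]\!]$ from below with two tests.

*Bias.* Since $Pa_2\not\equiv0$, there is a $C^\beta$ tangent field $v$ with $\mathbb E_q[a_2\cdot v]=1$. Only diagonal terms contribute to $\mathbb E\langle Z,v\rangle_M$, so it is $O(\eta^2)$. By (9) and Theorem 6,
$$\mathbb E\langle PW,v\rangle_M=\sigma^2+O(\sigma^3+\eta).$$
For small $\sigma$ this gives
$$\sigma^2\le C([\![PW]\!]+\eta).\tag{10}$$

*Variance.* The summand of $Z(x)$ has norm at least $c\sigma^{-n-1}$ when $y=\varphi_x(\sigma z)$ with $1\le|z|\le2$. These points have mass at least $c\sigma^n$, so $[\![Z]\!]^2\ge c\varepsilon^2$.

The summands are also independent and centered in $\mathcal H^d$, with squared norm at most $C\sigma^{-n-2}$. So $\mathbb E\|Z\|_{\mathcal H}^2\le C\varepsilon^2$. The functions $\sqrt{\mu_j}\psi_j$ are orthonormal in $\mathcal H$, and $\langle f,\psi_j\rangle_M=\mu_j\langle f,\psi_j\rangle_{\mathcal H}$. Therefore $\|\Pi^\perp Z\|_M^2\le\lambda\|Z\|_{\mathcal H}^2$.

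For $\lambda_1$ small, we conclude that $[\![\Pi Z]\!]^2\ge c\varepsilon^2$. Using (9) and $P^\perp Z=O(\eta)$,
$$C\varepsilon[\![PW]\!]\ge\mathbb E\langle W,PZ\rangle_M\ge c\varepsilon^2-C(\sigma^2+\eta)\varepsilon.$$
Combine this with (10) and $\eta=\sigma\varepsilon$. For small $\sigma$, we obtain $[\![PW]\!]\ge c(\sigma^2+\varepsilon)$.

By (4), the commutator $P\hat T-\hat TP$ has kernel bounded by $C\sigma K$. Lemma 3(ii) and Theorem 7 now give
$$[\![PW]\!]\le C[\![PD]\!]+C\frac\sigma\lambda(\sigma^2+\varepsilon).$$
For $\lambda\ge C_1\sigma$ with $C_1$ large, the last term can be absorbed. Since $PD=P\hat g-\nabla\log p$, the result follows. □

**Proof of Proposition 2.** Let $\mathcal H_q$ be the closed span of $\{k(\cdot,x):x\in\mathcal X\}$. Let $\Sigma$ and $\hat\Sigma$ be the population and sample means of $k(\cdot,x)\otimes k(\cdot,x)$. Let $\hat\Pi$ be the projection in $\mathcal H$ onto the span of $\psi_1,\dots,\psi_J$.

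With the convention $\mu_{M+1}=0$, we have
$$\|(I-\hat\Pi)\Sigma\|\le\mu_{J+1}+\|\Sigma-\hat\Sigma\|\to0$$
almost surely, because $\mu_{J+1}\le k(x,x)/(J+1)$. The range of $\Sigma$ is dense in $\mathcal H_q$, so $\hat\Pi F\to F$ for $F\in\mathcal H_q^d$. By (2),
$$\langle\hat g,F\rangle_M=-\hat{\mathbb E}\operatorname{div}(\hat\Pi F)\to-\mathbb E_q\operatorname{div}F.\tag{11}$$

(a) Take $F=k(\cdot,x)u$ with $x\in\mathcal X$ and $u\in\mathbb R^d$. By (1) and (11),
$$\langle\hat g-g,F\rangle_M\to\sigma^{-2}\int k(x,y)\,u\cdot P^\perp(y)(y-x)\,p(y)\,d\mathrm{vol}(y).$$
A closed $n$-manifold does not lie in an $n$-plane. So for some $x$ and $u$, this is a nonzero continuous linear functional of $p$. It is nonzero on an open dense set of densities.

(b) Functions in $\mathcal H$ are real-analytic, so the hypothesis gives $\mathcal H_q=\mathcal H$. The space $\mathcal H$ contains every polynomial times $e^{-|x|^2/2\sigma^2}$, so it is dense in $C^1$ on closed balls.

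Let $\pi$ be the nearest-point projection onto $\mathcal X$. The field $\pi(x)-x$, cut off away from $\mathcal X$, vanishes on $\mathcal X$ and has divergence $n-d$ there. Approximating it in $C^1$ makes $-\mathbb E_q\operatorname{div}F/\|F\|_q$ arbitrarily large. Now apply (11) and Cauchy–Schwarz.

(c) In polar coordinates $(R,\vartheta)$, we have $v=\frac12e_1-\frac12(\cos2\vartheta,\sin2\vartheta)$. Integrating $k$ against a Fourier mode of order $l$ shows that the mode has an extension in $\mathcal H_q$ with radial factor proportional to $e^{-R^2/2\sigma^2}I_l(R/\sigma^2)$. Here $I_l$ is the modified Bessel function. Let $\kappa_l$ be the logarithmic derivative of this factor at $R=1$.

The extension of $v$ has tangential divergence $-\cos\vartheta$ and normal divergence $\frac12(\kappa_0-\kappa_2)\cos\vartheta$. Since $\mathbb E_q[\nabla\log p\cdot v]=\mathbb E_q\cos\vartheta$, formula (11) gives $\gamma=1+(\kappa_2-\kappa_0)/2$.

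By the power series, $I_2(t)/I_0(t)$ is the mean of $j/(j+1)$ under weights proportional to $(t^2/4)^j/j!^2$. Its derivative is therefore positive, and it is asymptotic to $t^2/8$ as $t\to0$. Thus $\gamma>1$, and $\gamma\to2$ as $\sigma\to\infty$. □

**Proof of Theorem 3.** For a $C^2$ tangent field $v$, let $h(x)=\hat{\mathbb E}_y[v(y)\cdot\nabla_yk(x,y)]$. Then $h\in\mathcal H$ and $\langle\hat f,h\rangle_{\mathcal H}=\langle\nabla\hat f,v\rangle_M$. Stationarity of $\hat f$ in the direction $h$ gives
$$\langle\nabla\hat f,\ \lambda\sigma^2v+\sigma^2\nabla h\rangle_M=-\sigma^2\hat{\mathbb E}\Delta h.$$

The population version of $h$ is $Sw$, where $w=-\operatorname{div}_{\mathcal X}(pv)$. We have $\sigma^2\nabla Sw=O(\sigma)$. Since $\sigma^2\Delta_xk=(|x-y|^2/\sigma^2-d)k$, Lemma 1 gives $\sigma^2\Delta Sw\to(n-d)w$ uniformly on $\mathcal X$.

By Lemma 3(i), the sampling errors in $\sigma^2\nabla h$ and $\sigma^2\Delta h$ are $O(\eta)$ and $O(\varepsilon)$. The constants here may depend on $d$ and $v$, and both errors tend to zero. Also $\mathbb E_qw=\mathbb E_q[v\cdot\nabla p]$. Therefore
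$$\langle\nabla\hat f,\ \lambda\sigma^2v+o_P(1)\rangle_M=(d-n)\mathbb E_q[v\cdot\nabla p]+o_P(1),\tag{12}$$
where the first remainder is measured in $\|\cdot\|_M$.

Choose $v$ close to $\nabla p$, so that $\mathbb E_q[v\cdot\nabla p]$ and $\mathbb E_q[v\cdot\nabla\log p]$ are both positive. If $\lambda\sigma^2\to0$, then (12) forces $\|\nabla\hat f\|_M\to\infty$.

Suppose that $\nabla\hat f$ converges to $\nabla\log p+\nu$ with $\nu$ normal. The same choice of $v$ shows that $\lambda\sigma^2\to\ell$ for some $\ell\in(0,\infty)$. Applying (12) to every $v$ gives $\ell\nabla\log p=(d-n)\nabla p$. So $p=\ell/(d-n)$ on the nonempty open set where $\nabla p\ne0$, a contradiction. □

**Proof of Theorem 4(c).** Let $\mathcal X$ be the unit $n$-sphere, with uniform density $p_0$, and put $h=cM^{-1/(2\beta+2+n)}$. Choose $N\asymp h^{-n}$ disjoint caps of radius $h$. On cap $j$, choose a smooth bump $\chi_j$ with zero integral such that
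$$|\chi_j|_s\le Ch^{-s}\quad(s\le\beta+1),\qquad \int|\nabla\chi_j|^2\,d\mathrm{vol}\ge ch^{n-2}.$$
For $\omega\in\{0,1\}^N$, set
$$p_\omega=p_0\Big(1+ch^{\beta+1}\sum_j\omega_j\chi_j\Big).$$
These densities belong to the class when $L\ge L_0$.

The field $g$ on cap $j$ depends only on $\omega_j$, and its two versions differ by at least $ch^{2\beta+n}$ in squared $L^2$ norm. Flipping one coordinate gives a $\chi^2$ divergence of at most $Ch^{2\beta+2+n}\le C/M$ per sample. So neighboring product measures have bounded $\chi^2$ divergence.

Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then shows that any estimator of $\omega$ has worst-case expected Hamming loss at least $cN$. Since $p_\omega\ge p_0/2$, the minimax risk is at least $cNh^{2\beta+n}\ge ch^{2\beta}$. □
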